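\documentclass{amsproc}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rbar}{\overline{\R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\gal}{^{\circ}}
\newcommand{\dg}{\partial\gal g}
\newcommand{\set}[2]{\{#1\mid #2\}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ldom}{ldom}
\DeclareMathOperator{\udom}{udom}
\DeclareMathOperator{\idom}{idom}
\DeclareMathOperator{\intt}{int}

\begin{document}
\title[Covering Theorems for Functional Galois Connections]
{A Short Proof of the Covering Theorems for Functional Galois Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

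\begin{abstract}
Akian, Gaubert and Kolokoltsov showed that solvability and unique
solvability of $Bf=g$, for a functional Galois connection $(B,B\gal)$,
are governed by coverings built from subdifferentials of $g$. We give a
short proof of their results, under the same hypotheses. It uses the fact
that the sets on which a lower semicontinuous function exceeds $B\gal g$
form a topology. The proof also identifies the points at which all
solutions agree, and yields an exact uniqueness criterion without
quasi-continuity.
\end{abstract}
\maketitle

\section{Introduction}
Two maps $B$ and $B\gal$, acting in opposite directions between lattices
of functions, form a dual \emph{functional Galois connection} when
$Bf\leq g$ is equivalent to $B\gal g\leq f$. The standard example is a
Moreau conjugacy~\cite{Mor70},
\begin{equation}\label{moreau}
Bf(x)=\sup_{y\in Y}\bigl(\bar b(x,y)-f(y)\bigr),\qquad x\in X .
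\end{equation}
This is the Legendre-Fenchel transform when $\bar b$ is a scalar product,
and a max-plus matrix applied to $-f$ when $X$ and $Y$ are finite.
To invert $B$ is to solve the problem
\[
(\sP):\qquad Bf=g ,
\]
in which $g$ is given and $f$ is unknown.

For max-plus matrices, Vorobyev~\cite{Vor67} and Zimmermann~\cite{Zim76}
reduced $(\sP)$ to a set covering problem. Akian, Gaubert and
Kolokoltsov~\cite{AGK02,AGK05a} treated general connections, with $f$
lower semicontinuous (l.s.c.) on a topological space. Their main result
has two parts, both under continuity and compactness assumptions.
A solution exists exactly when the inverse subdifferentials of $g$ form a
covering~\cite[Theorem~3.5]{AGK05a}. If $B\gal g$ is quasi-continuous,
the solution is unique exactly when this covering is topologically
minimal~\cite[Theorems~4.6 and~4.7]{AGK05a}. The later applications to
large deviations~\cite{AGK05b} and to assignment problems~\cite{AGK08}
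rely on the proof in~\cite{AGK05a}, and we know of no other proof in this
generality.

The proof given here consists of two observations. Put $h=B\gal g$.
First, an l.s.c.\ function $f\geq h$ is a solution if, and only if, the
set $\{h<f\}$ contains no subdifferential of $g$
(Proposition~\ref{key}). The existence theorem is the case $f=h$
(Section~\ref{sec-exis}). Second, the sets $\{h<f\}$ are the open sets of
a topology, which we call \emph{fine}. Uniqueness is then, by definition,
minimality of the covering in the fine topology, and the uniqueness
theorems follow by comparing this topology with the original and the
discrete ones (Section~\ref{sec-uni}). Two examples are given in
Section~\ref{sec-ex}.

Several components of the original argument are no longer needed.
We never introduce the subdifferential of the unknown $f$, so we need not
compare it with that of $g$ \cite[Lemmas~3.18 and~3.19]{AGK05a}. The
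transfer of semicontinuity between the kernels of $B$ and $B\gal$
\cite[Lemmas~3.15 and~3.21--3.23]{AGK05a} is replaced by the
identity~\eqref{open}. The three separate arguments for necessity of
minimality, for algebraically essential points, and for topologically
essential points are replaced by one equality of sets,
Theorem~\ref{th-fine}. That equality is also more precise, since it holds
without quasi-continuity. Sections~\ref{sec-ker} to~\ref{sec-uni} use only
elementary topology.

The following ingredients are not new. For matrices,
Proposition~\ref{key} is classical, see~\cite[Theorem~3.1.1]{But10}, and
it has analogues for Hamilton-Jacobi equations~\cite{CP19,EZ20}. Its
sufficiency part with $f=h$ goes back to Mart\'\i nez-Legaz and
Singer~\cite[Proposition~1.2]{MLS95}. Its necessity part occurs as an
intermediate claim in the proof of~\cite[Theorem~4.6]{AGK05a}, and we keep
from that paper the idea of using coercivity to attain a supremum.
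Lemma~\ref{lem-qc} is a weak form of~\cite[Lemma~4.11]{AGK05a}. The fine
topology, whose name is borrowed from potential theory, describes the
$h$-attentive convergence of Rockafellar and Wets~\cite[Chapter~8]{RW98}.
Its use for Problem $(\sP)$, and Theorem~\ref{th-fine}, appear to be new.

\section{Kernels and Subdifferentials}\label{sec-ker}
The setting is that of~\cite[Section~3.1]{AGK05a}. Let $X,Y$ be nonempty
Hausdorff spaces, let $\rbar=\R\cup\{\pm\infty\}$ and $\sG=\rbar^X$, and
let $\sF$ be the set of l.s.c.\ maps $Y\to\rbar$. We are given kernels
$b:X\times Y\times\rbar\to\rbar$ and $b\gal:Y\times X\times\rbar\to\rbar$
such that every $b\gal(\cdot,x,t)$ is l.s.c.\ and
\begin{equation}\label{adj}
b(x,y,s)\leq t\iff b\gal(y,x,t)\leq s .
\end{equation}
They define $B:\sF\to\sG$ and $B\gal:\sG\to\sF$ by
\[
Bf(x)=\sup_{y\in Y}b(x,y,f(y)),\qquad
B\gal g(y)=\sup_{x\in X}b\gal(y,x,g(x)) ,
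\]
and~\eqref{adj} gives $Bf\leq g\iff B\gal g\leq f$. (Every dual Galois
connection between $\sF$ and $\sG$ has this
form~\cite[Theorem~2.1]{AGK05a}. Here, as in that paper, the kernels are
part of the data of the covering theorems.)

We are also given a set $\sS\subset X\times Y$, with sections
$\sS_x\subset Y$ and $\sS^y\subset X$, such that:
\begin{itemize}
\item[(A1)] no section $\sS_x$ is empty;
\item[(A2)] no section $\sS^y$ is empty;
\item[(A3)] if $(x,y)\in\sS$, then $b(x,y,\cdot)$ maps $\rbar$
bijectively onto itself;
\item[(A4)] if $(x,y)\notin\sS$, then $b(x,y,\cdot)\equiv-\infty$.
\end{itemize}
By~\eqref{adj}, $b(x,y,\cdot)$ is nonincreasing. For $(x,y)\in\sS$ it is
therefore a decreasing homeomorphism of $\rbar$, and~\eqref{adj} shows that
its inverse is $b\gal(y,x,\cdot)$. In particular, $b(x,y,\cdot)$ is
continuous for every $(x,y)\in X\times Y$.

For $\rbar$-valued maps $u,v$ on a topological space, we write $\{u<v\}$
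for $\set{z}{u(z)<v(z)}$, and we put
\begin{gather*}
\ldom u=\{u<+\infty\},\qquad \udom u=\{u>-\infty\},\qquad
\dom u=\ldom u\cap\udom u,\\
\idom u=\set{z\in\dom u}{u\text{ is bounded above on a neighbourhood of }z}.
\end{gather*}

From now on, $g\in\sG$ and $X'\subset X$ are fixed, and
\[
h=B\gal g,\qquad X_0=X'\cap\udom g,\qquad Y_0=\ldom h .
\]
The theorems concern the following problem, which is $(\sP)$ when $X'=X$:
\[
(\sP'):\qquad f\in\sF,\qquad Bf\leq g\text{ on }X,\qquad Bf=g\text{ on }X'.
\]
Equivalently, $f\in\sF$ must satisfy $f\geq h$ on $Y$ and $Bf\geq g$ on
$X_0$. The \emph{subdifferential} of $g$ and its inverse are
\[
\dg(x)=\set{y\in\sS_x}{b\gal(y,x,g(x))=h(y)},\qquad
C_y=\set{x\in X}{y\in\dg(x)} ,
\]
and $\dom\dg$ is the set of those $x$ for which $\dg(x)\neq\emptyset$.

\begin{lemma}\label{lem-basic}
Let $(x,y)\in\sS$, and let $f\in\sF$ with $f\geq h$.
\begin{itemize}
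\item[(i)] $b(x,y,f(y))=g(x)$ if, and only if,
$y\in\dg(x)\setminus\{h<f\}$.
\item[(ii)] If $y\in\dg(x)$, then $h(y)$ is $+\infty$, finite or $-\infty$
according as $g(x)$ is $-\infty$, finite or $+\infty$.
\item[(iii)] If $g(x)=-\infty$, then $y\in\dg(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $b\gal(y,x,g(x))\leq h(y)\leq f(y)$, and each side of (i) says that
both inequalities are equalities. Assertions (ii) and (iii) hold because
the bijection $b\gal(y,x,\cdot)$ exchanges $-\infty$ and $+\infty$.
\end{proof}

\section{Existence of a Solution}\label{sec-exis}
\subsection{Statement of the Existence Theorem}
The kernel $b$ is called \emph{coercive} when the set
\begin{equation}\label{coer}
\set{y\in Y}{b(z,y,b\gal(y,x,t))\leq\beta\text{ for all }z\in V}
\end{equation}
is relatively compact for every $x\in X$, every neighbourhood $V$ of $x$,
and all $t,\beta\in\R$. For $f\in\sF$, $x\in X$ and $t\in\R$, put
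\[
K_t(x,f)=\set{y\in Y}{b(x,y,f(y))\geq t}\subset\sS_x .
\]
The hypotheses of~\cite{AGK05a}, with their original labels, are:
\begin{itemize}
\item[(A5)] $Y$ is discrete;
\item[(A5)$'$] $h>-\infty$ on $Y$, and $b(x,\cdot,s)$ is continuous for all
$x\in X$, $s\in\R$;
\item[(A6)] $K_t(x,h)$ is relatively compact for all $x\in X$, $t\in\R$;
\item[(A6)$'$] $b$ is coercive and $X_0\subset\idom g$.
\end{itemize}
We say that (H) holds when at least one of (A5), (A5)$'$ and at least one
of (A6), (A6)$'$ are satisfied. If $Y$ is finite, then (A5) and (A6) are
satisfied, so (H) holds.

\begin{theorem}[{\cite[Theorem~3.5]{AGK05a}}]\label{th-exis}
Among the properties
\begin{itemize}
\item[(E1)] $(\sP')$ is solvable,
\item[(E2)] $X'\subset\dom\dg$,
\item[(E3)] $\{C_y\}_{y\in Y}$ covers $X'$,
\item[(E4)] $\{C_y\}_{y\in Y_0}$ covers $X_0$,
\item[(E5)] $\{C_y\}_{y\in\dom h}$ covers $X'\cap\dom g$,
\end{itemize}
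the middle three are equivalent and imply the other two. Under {\rm(H)},
and so for finite $Y$, {\rm(E1)} implies {\rm(E4)}. If
$X_0\subset\idom g$, then {\rm(E5)} implies {\rm(E4)}. All five properties
hold if $g\equiv+\infty$ or $g\equiv-\infty$.
\end{theorem}

\subsection{Description of the Solutions, and Proof of
Theorem~\ref{th-exis}}

\begin{lemma}\label{lem-max}
Assume {\rm(A5)} or {\rm(A5)$'$}. Let $x\in X$, and let $f\in\sF$ with
$f\geq h$. If $K_t(x,f)$ is relatively compact for some real $t<Bf(x)$,
then $Bf(x)=b(x,y,f(y))$ for some $y\in\sS_x$.
\end{lemma}
\begin{proof}
Every set $K_r(x,f)$ is closed. This is clear under (A5). Under (A5)$'$ we
have $f>-\infty$, and since $b(x,y,\cdot)$ is continuous and nonincreasing,
\begin{equation}\label{open}
Y\setminus K_r(x,f)=\bigcup_{s\in\R}\,\{s<f\}\cap\{b(x,\cdot,s)<r\},
\end{equation}
which is open. The sets $K_r(x,f)$ with $t\leq r<Bf(x)$ are thus compact,
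nonempty and nested. Take $y$ in their intersection.
\end{proof}

\begin{proposition}\label{key}
Let $f\in\sF$ with $f\geq h$. If
\begin{equation}\tag{$*$}\label{star}
\dg(x)\not\subset\{h<f\}\qquad\text{for all }x\in X_0 ,
\end{equation}
then $f$ solves $(\sP')$. Under {\rm(H)}, the converse is true.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem-basic}(i), \eqref{star} says that for each $x\in X_0$
there is $y\in\sS_x$ with $b(x,y,f(y))=g(x)$. This proves the first
assertion.

Conversely, let $f$ be a solution and let $x\in X_0$, so that
$Bf(x)=g(x)>-\infty$. By Lemma~\ref{lem-max}, it suffices to show that
$K_t(x,f)$ is relatively compact for $t\in\R$. Under (A6), this follows
from $K_t(x,f)\subset K_t(x,h)$. Under (A6)$'$, choose $\beta\in\R$ and a
neighbourhood $V$ of $x$ on which $g\leq\beta$. Any $y\in K_t(x,f)$
satisfies $f(y)\leq b\gal(y,x,t)$, whence
\[
b(z,y,b\gal(y,x,t))\leq b(z,y,f(y))\leq g(z)\leq\beta
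\qquad\text{for all }z\in V .
\]
So $K_t(x,f)$ lies in the relatively compact set~\eqref{coer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-exis}]
Both (E2) and (E3) say that $\dg(x)\neq\emptyset$ for $x\in X'$. By
Lemma~\ref{lem-basic}(ii), (E4) says the same for $x\in X_0$, and (E5) says
it for $x\in X'\cap\dom g$. Where $g(x)=-\infty$ the condition is
automatic, by Lemma~\ref{lem-basic}(iii) and (A1). Hence
(E2)$\Leftrightarrow$(E3)$\Leftrightarrow$(E4)$\Rightarrow$(E5), and
(E5)$\Rightarrow$(E4) as soon as $X_0\subset\dom g$.

Next, (E4) is condition~\eqref{star} for $f=h$, and it follows
from~\eqref{star} for any $f$. So Proposition~\ref{key} shows that (E4)
makes $h$ a solution, and that (E1)$\Rightarrow$(E4) under~(H).

If $g\equiv-\infty$, then $X_0=\emptyset$. If $g\equiv+\infty$, then
$h\equiv-\infty$ by~\eqref{adj}, and $\dg(x)=\sS_x\neq\emptyset$ for all
$x$. In both cases (E4) holds.
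\end{proof}

\section{Uniqueness of the Solution}\label{sec-uni}
\subsection{Statement of the Uniqueness Theorems}

\begin{definition}\label{def-ess}
Assume (E4), and let $\tau$ be a topology on $Y_0$. A point $y\in Y_0$ is
\emph{essential} for $\tau$ when $\{C_z\}_{z\in Y_0\setminus N}$ fails to
cover $X_0$ for every $\tau$-open set $N\ni y$. The covering
$\{C_y\}_{y\in Y_0}$ is \emph{minimal} for $\tau$ when every point of $Y_0$
is essential.
\end{definition}

The discrete topology gives the set $Z_a$ of \emph{algebraically} essential
points of~\cite{AGK05a}. The topology induced by $Y$ gives the set $Z_t$ of
\emph{topologically} essential points, and the notion of a
\emph{topologically minimal} covering. We write $\intt Z_t$ for the
interior of $Z_t$ in $Y_0$, for the induced topology. A map is
\emph{quasi-continuous} when the preimage of each open set lies in the
closure of the interior of this preimage. It is quasi-continuous on a
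subset when its restriction to that subspace is quasi-continuous.

\begin{theorem}[{\cite[Theorem~4.6]{AGK05a}}]\label{th-ess}
Under {\rm(E4)} and {\rm(H)}, $(\sP')$ is solvable, and each solution $f$
satisfies $f\geq h$ on $Y$ and $f=h$ on $Z_a$. If moreover $h$ is
quasi-continuous on $\dom h$, then also $f=h$ on $\intt Z_t$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~4.7]{AGK05a}}]\label{th-uni}
The properties
\begin{itemize}
\item[(U1)] $(\sP')$ has exactly one solution,
\item[(U2)] $\{C_y\}_{y\in Y_0}$ is a topologically minimal covering of
$X_0$,
\end{itemize}
are related as follows. If {\rm(E4)} or {\rm(H)} holds, then {\rm(U1)}
implies {\rm(U2)}. If {\rm(H)} holds and $h$ is quasi-continuous on
$\dom h$, as happens for finite $Y$, then they are equivalent.
\end{theorem}

Both theorems will be read off from a third topology. The set $\sF$
contains the constants $\pm\infty$ and is stable under arbitrary suprema
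and finite minima. Therefore the sets
\[
\{h<f\},\qquad f\in\sF ,
\]
are the open sets of a topology on $Y_0$, the \emph{fine topology}.
Replacing $f$ by $\max(f,h)$, we may always take $f\geq h$. If $U$ is open
in $Y$, then $U\cap Y_0$ is finely open: take $f=+\infty$ on $U$ and
$f=-\infty$ elsewhere. The fine topology thus lies between the induced and
the discrete topologies, so its set $Z_h$ of essential points satisfies
\begin{equation}\label{between}
Z_a\subset Z_h\subset Z_t .
\end{equation}

\begin{theorem}\label{th-fine}
Assume {\rm(E4)}, and let $R$ be the set of points of $Y_0$ at which every
solution of $(\sP')$ agrees with $h$. Then $R\subset Z_h$. Under {\rm(H)},
we have $R=Z_h$, and the solution is unique if, and only if, the covering
is minimal for the fine topology.
\end{theorem}

\subsection{Proofs of the Uniqueness Theorems}

\begin{proof}[Proof of Theorem~\ref{th-fine}]
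For $x\in X_0$ we have $\dg(x)\subset Y_0$, by Lemma~\ref{lem-basic}(ii).
Hence~\eqref{star} says that $X_0$ remains covered when the indices in
$\{h<f\}$ are removed from $Y_0$. So $Y_0\setminus Z_h$ is the union of the
sets $\{h<f\}$ over all $f\in\sF$ satisfying $f\geq h$ and~\eqref{star},
while $Y_0\setminus R$ is their union over all solutions $f$.
Proposition~\ref{key} gives $R\subset Z_h$, with equality under (H).
Finally, $h$ is a solution, and every solution equals $+\infty$ outside
$Y_0$, so that
\begin{equation}\label{uniq}
\text{(U1)}\iff R=Y_0 .
\end{equation}
This proves the last assertion.
\end{proof}

Quasi-continuity serves only to compare the fine and induced topologies.

\begin{lemma}\label{lem-qc}
Let $u,v$ be $\rbar$-valued maps on a topological space, with $u$
quasi-continuous and $v$ l.s.c. If $\{u<v\}$ is nonempty, so is its
interior.
\end{lemma}
\begin{proof}
Let $u(z)<a<v(z)$. The point $z$ lies in the closure of the interior of
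$\{u<a\}$, so its open neighbourhood $\{a<v\}$ meets this interior. The
intersection is open and lies in $\{u<v\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-ess}]
We know that $h$ is the least solution, and that $Z_a\subset Z_h=R$. It
remains to prove $\intt Z_t\subset Z_h$ when $h$ is quasi-continuous on
$\dom h$. Under (A5), $Z_t=Z_a$. Under (A5)$'$, $Y_0=\dom h$. Let $N$ be a
finely open set containing a point $y\in\intt Z_t$. The set
$N\cap\intt Z_t$ is finely open and nonempty, so by Lemma~\ref{lem-qc} it
contains a nonempty set $O$ which is open for the induced topology. Since
$O\subset Z_t$, removing $O$ destroys the covering, and so does removing
$N$. Thus $y\in Z_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-uni}]
Property (E4) is part of (U2), and it follows from (U1) and (H) by
Theorem~\ref{th-exis}. So we may assume (E4) and use~\eqref{uniq}. If (U1)
holds, then $Y_0=R\subset Z_h\subset Z_t$, which is (U2). Conversely, under
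(H) and quasi-continuity, (U2) gives $Y_0=\intt Z_t\subset R$ by
Theorem~\ref{th-ess}, which is (U1).
\end{proof}

\subsection{A Complement for Problem $(\sP)$}
The main results are now proved. For completeness we derive the remaining
uniqueness theorem of~\cite{AGK05a} from the same lemmas, using the
perturbations chosen in that paper.

Call $B$ \emph{regular} when each $Bf$, $f\in\sF$, is l.s.c.\ on $X$ and
quasi-continuous on $\dom Bf$. Condition $(\mathcal C)$ asks for a basis of
neighbourhoods in $Y$ each member $U$ of which admits an $\varepsilon>0$
with
\begin{equation}\label{condc}
\sup_{y\in U\cap\sS_x,\ s\in\R}
\bigl(b(x,y,s)-b(x,y,s+\varepsilon)\bigr)<+\infty
\qquad\text{for all }x\in X .
\end{equation}

\begin{theorem}[{\cite[Theorem~4.10]{AGK05a}}]
If $(\sP)$ has exactly one solution in $\sF$, then {\rm(U2)} holds in each
of the following cases:
\begin{itemize}
\item[(a)] $X'=\dom\dg$, and {\rm(A5)} holds;
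\item[(b)] $X'=\dom\dg$, {\rm(A5)$'$} holds, and $Y$ is locally compact;
\item[(c)] $X'=\idom g$ is dense in $\dom g$, {\rm(A5)$'$} holds, $b$ is
coercive, $B$ is regular, and either $Y$ is locally compact or
$(\mathcal C)$ holds.
\end{itemize}
\end{theorem}
\begin{proof}
If $Bf=g$, then $g=Bf\leq Bh\leq g$, so the solution is $h$.
Theorem~\ref{th-exis} gives (E4). Given an open set $U\subset Y$ meeting
$Y_0$, we must find $x\in X_0$ with $\dg(x)\subset U$. After shrinking $U$,
either $U$ is relatively compact, and we put $\varepsilon=1$, or we are in
case (c) and~\eqref{condc} holds for some $\varepsilon>0$. Let $f=h$
outside $U$. On $U$, let $f=+\infty$ in case (a), and $f=h+\varepsilon$
otherwise. Then $f\in\sF$, $f\geq h$ and $f\neq h$, so
$\Delta=\{Bf<g\}$ is a nonempty subset of $\udom g$. By
Lemma~\ref{lem-basic}(i), $\dg(x)\subset U$ for all $x\in\Delta$. It thus
suffices to show that $\Delta$ meets $X'$.

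Let $x\in\Delta$ and $Bf(x)<t<g(x)$, so that $K_t(x,h)\subset U$. If $U$ is
relatively compact, Lemmas~\ref{lem-max} and~\ref{lem-basic}(i), applied to
$h$, give $\dg(x)\neq\emptyset$. This settles (a) and (b).

In case (c), $g<+\infty$ on $\Delta$. For relatively compact $U$, this
follows from $\dg(x)\neq\emptyset$, $h>-\infty$ and
Lemma~\ref{lem-basic}(ii). Otherwise, \eqref{condc} bounds $g(x)=Bh(x)$ by
$Bf(x)$ plus a real number. Moreover, $f$ and $h$ take the value $+\infty$
at the same points, so $Bf$ and $g$ take the value $-\infty$ at the same
points. Hence $\Delta\subset\dom g=\dom Bf$. By regularity and
Lemma~\ref{lem-qc}, $\Delta$ has nonempty interior in $\dom g$, so it meets
the dense set $X'$.
\end{proof}

\section{Two Examples of Moreau Conjugacies}\label{sec-ex}
In this section $B$ is given by~\eqref{moreau} with $\bar b$ real valued.
Thus $\sS=X\times Y$ and $b(x,y,s)=b\gal(y,x,s)=\bar b(x,y)-s$.

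\subsection{The Legendre-Fenchel Transform}
Let $X=Y=\R^n$ and $\bar b(x,y)=\langle x,y\rangle$. Let $g$ be l.s.c.,
proper, convex and essentially smooth, and let $X'=\idom g$, the interior
of $\dom g$. Then $h=g^\star>-\infty$, and the sets~\eqref{coer} are
bounded, so (H) holds.

Each point of $\dom h$ is the limit, along a segment, of points of the
relative interior of $\dom h$, with convergence of the values of
$h$~\cite[Theorems~6.1 and~7.5]{Roc70}. Hence each nonempty set $\{h<f\}$
contains a relative interior point $y$. At such a point $h$ has a
subgradient $x$, and then $y\in\dg(x)$~\cite[Theorems~23.4
and~23.5]{Roc70}. By essential smoothness, $\dg$ is single valued on $X'$
and empty elsewhere~\cite[Theorem~26.1]{Roc70}, so $x\in X'$ and
$\dg(x)=\{y\}$. The covering is therefore minimal for the fine topology,
and $g^\star$ is the only solution of $(\sP')$. This
recovers~\cite[Corollary~6.4]{AGK05a} without a proof that $g^\star$ is
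quasi-continuous.

\subsection{A Case without Quasi-continuity}
Let $X=[0,1)$, $Y=[0,1]$, $g\equiv0$, and
\[
\bar b(0,y)=-1-y,\qquad \bar b(x,y)=-|y-x|/x^2\quad\text{for }x>0 .
\]
Then $h(0)=-1$, $h=0$ on $(0,1]$, and $\dg(x)=\{x\}$ for all $x\in X$.
Assumptions (A5)$'$ and (A6) hold, but $h$ is not quasi-continuous. The
fine topology is obtained from the usual one by isolating the point $0$.

For $X'=(0,1)$ we find
\[
Z_a=(0,1),\qquad Z_h=(0,1],\qquad Z_t=[0,1] ,
\]
so both inclusions in~\eqref{between} are strict. The solutions are the
functions that vanish on $(0,1]$ and satisfy $-1\leq f(0)\leq0$. Thus (U2)
holds and (U1) fails. For $X'=X$ we find $Z_a=[0,1)$ and $Z_h=Y$.
Theorem~\ref{th-fine} then shows that the solution is unique, although the
covering is not algebraically minimal and the equivalence in
Theorem~\ref{th-uni} does not apply.

\end{document}
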